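# On the Reach of Bias Amplification: A Sharp Bound on Average Slopes under Log-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

This note asks how far the bias-amplifying property of instrumental variables (Pearl, 2010) extends once regressions cease to be linear. The treatment is the sum of an instrument $Z$ and an independent confounder $U$, both of finite variance. Bias is measured on the average slope of the regression of outcome on treatment. Our main tool is a new inequality: if $U$ has a log-concave density, the average slope of $E(Z\mid Z+U=x)$ is at most $\log 4$, and this constant is best possible. For a linear outcome equation, we show that:

1. if the confounder is log-concave, conditioning on the instrument never reduces the absolute bias, whatever the distribution of the instrument;

2. if the instrument is log-concave, conditioning on it can reduce the absolute bias, but by no more than the sharp fraction $1-1/\log 4\approx 27.9\%$;

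3. if neither is required to be log-concave, the ratio of the two biases can be any real number, even for densities arbitrarily close to normal.

The first conclusion extends to outcomes with an additive, monotone, Lipschitz term in the confounder, provided its density is also continuous and symmetric. For a skewed log-concave confounder, this extension can fail by an arbitrarily large factor.

## 1 INTRODUCTION

An analyst who adjusts for an instrumental variable, mistaking it for a confounder, may enlarge the bias that the adjustment was meant to remove (Bhattacharya and Vogt, 2012; Wooldridge, 2016). Pearl (2010) derived the effect in a linear structural model. If the instrument explains a fraction $\theta$ of the variance of the treatment, the bias is multiplied by $1/(1-\theta)$.

Pearl also offered an explanation that was meant to be free of distributional assumptions (his Section 3). Let the treatment be $X=Z+U$. When $Z$ is held fixed, a unit change in $X$ is a unit change in the confounder $U$. When $Z$ is left free, it absorbs a share of the change, and less is passed on to $U$. The argument thus rests on the size of the absorbed share, which is the slope of $E(Z\mid X=x)$.

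If this regression is linear, its slope is $\theta$ and the argument is complete. But linear structural equations do not make regressions linear. The share may be negative. It may also be so large that the change passed on to $U$ is reversed in sign and increased in size. In either case conditioning on the instrument helps.[^1] We ask how large the absorbed share can be *on average over the population*.

Earlier work does not answer this question. Middleton et al. (2016), Steiner and Kim (2016) and Stokes et al. (2020) quantify amplification for least-squares estimators. Ding, VanderWeele and Robins (2017) go beyond linear models, and give monotonicity conditions that order the two biases when the treatment is binary. Rothenhäusler and Yu (2019) and Chernozhukov et al. (2022) bound the confounding bias of an average slope in terms of the strength of the confounder, but do not compare the crude and adjusted biases by a universal constant.

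The closest results concern sums of independent variables. By Efron's (1965) theorem, the share lies in $[0,1]$ when $Z$ and $U$ are *both* log-concave. When only $U$ is log-concave, the share is still nonnegative (see Saumard and Wellner, 2018, Section 3.2), but at a given $x$ it can be arbitrarily large. When $U$ is normal, its average is at most 1, by the familiar bound of the minimum mean square error by the noise variance (see Guo et al., 2005). We know of no earlier upper bound that covers all log-concave $U$ and all $Z$.

We prove (Section 2) that the average share is then at most $\log 4\approx1.386$, and we explain (Section 3) why no smaller constant will do. Section 4 shows that without a shape assumption there is no bound in either direction. We then extend the analysis to imperfect instruments (Section 5) and to non-linear outcomes (Section 6). Section 7 derives a sharp entropy inequality from the same bound.

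[^1]: The factor $1/(1-\theta)$ remains correct for least-squares coefficients. Our concern is with derivatives of the regression functions themselves, which is how Pearl defines the biases and what a flexible regression estimates. That non-linear regressions of this kind need not be monotone is known; see Hwang and Stefanski (1994).

## 2 ANALYSIS

Consider the model

$$X=Z+U,\qquad Y=c_0X+c_2U+\epsilon, \tag{1}$$

where $c_2\ne0$ and $E(\epsilon\mid Z,U)=0$. Throughout the paper $Z$ and $U$ are independent with finite variances, and $U$ has a density $p$. The instrument may be discrete, and it may stand for the combined contribution of several instruments. Logarithms are natural.

We compare the population averages of Pearl's three slopes:

$$A_1=E\Big[\tfrac{\partial}{\partial x}E(Y\mid do(x))\Big],\quad A_2=E\Big[\tfrac{\partial}{\partial x}E(Y\mid x)\Big],\quad A_3=E\Big[\tfrac{\partial}{\partial x}E(Y\mid x,z)\Big].$$

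Each derivative is evaluated at the observed $(X,Z)$.[^2] The crude bias is $B_0=A_2-A_1$, and the bias after conditioning is $B_z=A_3-A_1$.

Write $\hat z(x)=E(Z\mid X=x)$, and let

$$T=E\,\hat z'(X)$$

be the average absorbed share. Since $E(U\mid x,z)=x-z$ and $E(U\mid x)=x-\hat z(x)$, we have

$$B_z=c_2,\qquad B_0=c_2(1-T). \tag{2}$$

Our task is therefore to bound $T$. For $0<y\le1$, put

$$\ell(y)=-\log\Big(1-\frac y2\Big),\qquad \chi(y)=\int_y^1\Big[\frac{\ell(t)}t-\frac{\ell(y)}y\Big]dt .$$

The function $\ell(t)/t$ is strictly increasing, so $\chi(1)=0$ and $\chi(y)>0$ for $y<1$.

**Theorem 1.** *If $p$ is log-concave then, for every distribution of $Z$, we have $\hat z'(X)\ge0$ almost surely and*

$$T\le\log4-E\,\chi\!\left(\frac{p(U)}{\sup p}\right)\le\log 4. \tag{3}$$

*The subtracted term is positive unless $U$ is uniform on an interval.*

[^2]: These are average derivatives in the sense of Härdle and Stoker (1989), also called incremental effects (Rothenhäusler and Yu, 2019). Derivatives are understood almost everywhere. None of our examples of bias relies on a jump in a regression function.

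**Proof.** Let $\mu$ be the distribution of $Z$, and let $f(x)=\int p(x-z)\mu(dz)$ be the density of $X$.

We first assume that $p$ is the convolution of a log-concave density with a normal one. Convolution preserves log-concavity, so $p=e^{-\varphi}$ with $\varphi$ smooth and convex on $\mathbb R$. Moreover, $p$ and $p'$ are bounded. Shifting $U$, or rescaling $Z$ and $U$ by a common factor, changes neither side of (3). We may thus assume that $p$ has its maximum at 0 and that $p(0)=1$.

*Step 1: Dichotomizing the instrument.* For each threshold $s$,

$$\frac{\partial}{\partial x}P(Z>s\mid x)=\operatorname{Cov}\big(1\{Z>s\},\,-\varphi'(x-Z)\mid x\big)\ge0,$$

because both arguments are nondecreasing in $Z$. Also $\hat z(x)=\int[P(Z>s\mid x)-1\{s<0\}]\,ds$. By Tonelli's theorem,

$$\hat z'(x)=\int\frac{\partial}{\partial x}P(Z>s\mid x)\,ds\ge0$$

for almost every $x$. This much is standard (compare Saumard and Wellner, 2018).

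For fixed $s$, write $x=s+w$ and define

$$L(w)=\int_{z\le s}p(w+s-z)\,\mu(dz),\qquad R(w)=\int_{z>s}p(w+s-z)\,\mu(dz).$$

Put $F=L+R=f(s+w)$ and $r=R/F$. Primes on these functions denote derivatives in $w$. Since $r(w)=P(Z>s\mid X=s+w)$,

$$T=\iint F\,r'\,dw\,ds. \tag{4}$$

*Step 2: A pointwise bound.* We compare $r$ with the fixed curve

$$\rho(w)=\begin{cases}p(w)/2,&w\le0,\\ 1-p(w)/2,&w\ge0,\end{cases}$$

by means of the potential

$$V=R\log^+\frac r\rho-L\log^+\frac{1-r}{1-\rho},$$

where $\log^+=\max(\log,0)$. The function $V$ is locally Lipschitz in $w$.

Let $w>0$, and abbreviate $\varphi'=\varphi'(w)\ge0$. We will use three facts:

$$\rho'=\varphi'(1-\rho),\qquad L'\le-\varphi'L,\qquad -R'\le Q, \tag{5}$$

where

$$Q(w)=\int_{z>s}\max\{-p'(w+s-z),0\}\,\mu(dz).$$

The first and third are immediate. The second holds because $\varphi'(w+s-z)\ge\varphi'(w)$ for $z\le s$.

We claim that, for almost every $w>0$,

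$$Fr'-V'\le K,\qquad\text{where}\quad K=F\frac{\rho'}\rho+(Q-\varphi'L)\log\frac1\rho. \tag{6}$$

On the set where $r\ge\rho$, the function $V$ agrees with $R\log(r/\rho)$, and so do their derivatives almost everywhere. There $0\le\log(r/\rho)\le\log(1/\rho)$, and (5) gives

$$Fr'-V'=-R'\log\frac r\rho+R\frac{\rho'}\rho\le Q\log\frac1\rho+F\frac{\rho'}\rho-\varphi'L\,\frac{1-\rho}\rho .$$

This is at most $K$, since $(1-\rho)/\rho\ge\log(1/\rho)$.

On the set where $r<\rho$, put $\lambda=\log\frac{1-r}{1-\rho}>0$. There $V=-L\lambda$, and (5) gives

$$Fr'-V'=L'\lambda+\varphi'L\le\varphi'L\,(1-\lambda).$$

Apply the inequality $1+\log y\le y$ to $y=\frac{1-\rho}{\rho(1-r)}$. It yields $1-\lambda\le y-\log(1/\rho)$. Since $\varphi'Ly=F\rho'/\rho$ and $Q\ge0$, we again obtain (6).

*Step 3: Integration.* The bound $K$ is linear in $\mu$, and integrating it over $s$ removes $\mu$ altogether. Indeed, for $w>0$,

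$$\int F\,ds=1,\qquad\int L\,ds=P(U>w),\qquad\int Q\,ds=1-p(w).$$

Also $\log(1/\rho)=\ell(p)\le p$, so each of the three terms of $K$ is integrable over $s\in\mathbb R$ and $w>0$. Their integrals are

$$\int_0^\infty\frac{\rho'}\rho\,dw=\log2,$$

$$\int_0^\infty(1-p)\,\ell(p)\,dw=\int_0^\infty p(u)\int_{p(u)}^1\frac{\ell(p(u))}{p(u)}\,dt\,du,$$

$$\int_0^\infty P(U>w)\,\varphi'\,\ell(p)\,dw=\int_0^\infty p(u)\int_{p(u)}^1\frac{\ell(t)}t\,dt\,du .$$

In the last line we wrote $P(U>w)=\int_w^\infty p(u)\,du$, changed the order of integration, and substituted $t=p(w)$. Consequently,

$$\iint_{w>0}K\,dw\,ds=\log2-\int_0^\infty p\,\chi(p)\,du .$$

Now integrate (6). For $w>0$ we have $V\le F\log2$, and $F\to0$ as $w\to\infty$, so the boundary term at infinity may be dropped. At $w=0$ we have $|V|\le f(s)\log2$, so $V_0=\int V|_{w=0}\,ds$ is finite. We obtain

$$\iint_{w>0}Fr'\,dw\,ds\le\log2-\int_0^\infty p\,\chi(p)\,du-V_0. \tag{7}$$

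Next replace $(Z,U,s,w)$ by their negatives. Except at the countably many atoms $s$ of $\mu$, this exchanges $L$ with $R$, $r$ with $1-r$, and $\rho$ with $1-\rho$. It therefore changes the sign of $V$ and preserves $Fr'$. Applied to the reflected pair, (7) reads

$$\iint_{w<0}Fr'\,dw\,ds\le\log2-\int_{-\infty}^0p\,\chi(p)\,du+V_0. \tag{8}$$

Adding (7) and (8), and using (4), proves (3) in the smooth case.

*Step 4: Removing smoothness.* Let $p$ be any log-concave density, and put $n(x)=\int(x-z)p(x-z)\mu(dz)$. Then $\hat z=x-n/f$ wherever $f>0$. The functions $p(u)$ and $up(u)$ are bounded and of bounded variation. The same is then true of $f$ and $n$, which are therefore differentiable almost everywhere.

Replace $U$ by $U+\sigma N$, where $N$ is an independent standard normal variable, and mark the resulting quantities with a subscript $\sigma$. Then

$$f_\sigma(x)=Ef(x+\sigma N),\qquad n_\sigma(x)=En(x+\sigma N)-\sigma^2f_\sigma'(x).$$

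Let $x$ be a point at which $f$ and $n$ are differentiable. By dominated convergence, as $\sigma\to0$,

$$f_\sigma'(x)=E\Big[N\,\frac{f(x+\sigma N)-f(x)}\sigma\Big]\to f'(x),\qquad \sigma^2f_\sigma''(x)=E\big[(N^2-1)f(x+\sigma N)\big]\to0 .$$

In the same way, $f_\sigma$, $n_\sigma$ and $n_\sigma'$ converge at $x$ to $f$, $n$ and $n'$. Hence the nonnegative functions $f_\sigma\hat z_\sigma'$ converge to $f\hat z'$ almost everywhere on $\{f>0\}$, and $\hat z'(X)\ge0$ almost surely.

Furthermore, $p_\sigma\to p$ almost everywhere and $\sup p_\sigma\to\sup p$. Fatou's lemma, applied to both terms on the left of

$$T_\sigma+\int p_\sigma\,\chi(p_\sigma/\sup p_\sigma)\le\log4,$$

gives (3). ∎

Theorem 1 can be applied to either summand. If $Z$ is the log-concave one, the theorem bounds the average slope of $E(U\mid x)$, which is $1-T$. Substituting in (2) gives our main conclusion.

**Theorem 2.** *In model (1), the following hold.*

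*(a) If $U$ has a log-concave density then, for every $Z$,*

$$1-\log4\le B_0/B_z\le1 .$$

*In particular, $|B_z|\ge|B_0|$.*

*(b) If $Z$ has a log-concave density then, for every $U$,*

$$0\le B_0/B_z\le\log4 .$$

*In particular, $|B_z|\ge|B_0|/\log4$.*

*None of the four constants can be improved.*

The endpoints 1 in (a) and 0 in (b) restate the classical monotonicity of Step 1. The other two endpoints are the ones that permit a comparison of absolute biases. Sharpness is proved in the next section.

## 3 INTUITION AND SHARPNESS

It may seem impossible for $Z$ to absorb, on average, more than the whole change in $X$. To see how this happens, let $U$ be uniform on $[0,1]$. Then $\hat z(x)$ is the mean of $Z$ over the window $[x-1,x]$, and $f(x)$ is the probability of that window.

Suppose that $Z$ falls in tight clusters, spaced slightly less than one unit apart. As the window slides, $\hat z$ moves only while two clusters are in view, and these are the places where $f$ is highest. The population is thus concentrated where the regression is steep.

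The effect can be computed exactly. Let

$$Z=(1-\eta)J+\eta W,\qquad 0<\eta\le\tfrac13,$$

where $J$ is uniform on $\{1,\dots,k\}$ and $W$ is independent and uniform on $[0,1]$. Let $q$ be the density of $Z$. Differentiating the window mean gives

$$f(x)\hat z'(x)=q(x)\,[x-\hat z(x)]+q(x-1)\,[\hat z(x)-(x-1)].$$

Since $q$ is symmetric about its center, the two terms have equal integrals. Hence $T=2E[Z-\hat z(Z)]$.

If $J=1$, then $Z-\hat z(Z)=\eta W/2$. If $J\ge2$, the window $[Z-1,Z]$ contains all of cluster $J-1$, a fraction $W$ of cluster $J$, and no other mass. In that case

$$Z-\hat z(Z)=\frac{(1-\tfrac32\eta+\eta W)+\tfrac12\eta W^2}{1+W}=\frac{1-2\eta}{1+W}+\frac\eta2(1+W).$$

Since $E[1/(1+W)]=\log2$, we obtain

$$T=\Big(1-\frac1k\Big)\Big[(1-2\eta)\log4+\frac{3\eta}2\Big]+\frac\eta{2k}. \tag{9}$$

This tends to $\log4$ as $k\to\infty$ and $\eta\to0$. For $k=1$ it tends to 0 as $\eta\to0$. Both constants in Theorem 2(a) are therefore sharp, and exchanging the distributions of $Z$ and $U$ shows the same for (b). By (3), the uniform is the only fixed log-concave law of $U$ under which $T$ can approach $\log4$.

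For instance, $k=10$ and $\eta=0.05$ give $T\approx1.19$. With the uniform variable as confounder, $B_0\approx-0.19\,B_z$, so conditioning reverses the bias and enlarges it. With the uniform variable as instrument, $B_0\approx1.19\,B_z$. Conditioning on a perfect instrument then reduces the bias, although every structural equation is linear.

## 4 THE NEED FOR A SHAPE ASSUMPTION

One might hope that some weaker bound holds for all distributions, or at least for weak instruments and nearly normal variables. No such bound exists.

**Theorem 3.** *Let $\theta,\delta\in(0,1)$, and let $t$ be any real number. There are smooth symmetric densities for $Z$ and $U$ such that $B_0/B_z=t$ in model (1), and whose ratios to the $N(0,\theta)$ and $N(0,1-\theta)$ densities, respectively, lie everywhere in $[1-\delta,1+\delta]$.*

**Proof.** Put $\alpha=\delta/2$, and let $|\kappa|\le1$. Multiply the two normal densities by

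$$1+\alpha\cos((\omega+\kappa)z)\qquad\text{and}\qquad1+\alpha\cos(\omega u),$$

and renormalize. The normalizing constants tend to 1 as $\omega\to\infty$, uniformly in $\kappa$. The required bounds on the density ratios therefore hold for large $\omega$.

Under the unperturbed normal laws, and given $X=x$, we can write $Z=\theta x+N$ and $U=(1-\theta)x-N$. Here $N$ is normal with mean 0 and variance $v=\theta(1-\theta)$. Let $\Pi$ be the product of the two perturbing factors at these arguments, and put $G(x)=E\,\Pi$ and $H(x)=E[N\Pi]$. In the perturbed model,

$$f(x)=\gamma(x)G(x)/C,\qquad\hat z(x)=\theta x+H(x)/G(x),$$

where $\gamma$ is the standard normal density and $C\to1$.

Expand $\Pi$ into a constant and four cosines. One of these is $\frac12\alpha^2\cos(\nu x+\kappa N)$, with $\nu=\omega+\kappa\theta$. The other three have frequency at least $\omega-1$ in $N$. Putting $b=\frac12\alpha^2e^{-\kappa^2v/2}$, we get

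$$G=1+b\cos\nu x,\qquad H=-b\kappa v\sin\nu x,$$

up to errors which, together with their $x$-derivatives, are $O(e^{-c\omega^2})$ uniformly in $x$ and $\kappa$, for some $c>0$. Therefore

$$T=\theta-\frac{\kappa v\nu}C\int\gamma(x)\Big[1-\frac{1-b^2}{1+b\cos\nu x}\Big]dx+o(1).$$

As $\omega\to\infty$ with $\kappa$ fixed, the integral tends to the mean of the bracket over one period. This mean is $1-\sqrt{1-b^2}>0$. Thus $T\to-\infty$ when $\kappa=1$, and $T\to+\infty$ when $\kappa=-1$.

For fixed $\omega$, $T$ is continuous in $\kappa$ by dominated convergence, since $G\ge(1-\alpha)^2$ and $G$, $H$ and their derivatives are bounded. For large $\omega$, some $\kappa\in[-1,1]$ therefore gives $T=1-t$. ∎

With $t=0$, conditioning creates bias where there was none on average. With large $t$, it removes almost all of the bias, however small the share of variance that the instrument explains.

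## 5 IMPERFECT INSTRUMENTS

Pearl asked how strong a direct effect on the outcome must be before $Z$ stops amplifying bias. Add a term $c_4Z$ to the outcome equation in (1). This leaves $B_z=c_2$ unchanged, while

$$\frac{B_0}{B_z}=1-\Big(1-\frac{c_4}{c_2}\Big)T .$$

Hence $|B_z|\ge|B_0|$ exactly when $0\le(1-c_4/c_2)T\le2$. For log-concave $U$, Theorem 1 and (9) show that $T$ is nonnegative and has supremum $\log4$. We conclude:

**Corollary 4.** *Conditioning on $Z$ gives $|B_z|\ge|B_0|$ for all log-concave $U$ and all $Z$ if and only if*

$$1-\frac1{\log2}\le\frac{c_4}{c_2}\le1 .$$

For normal $Z$ and $U$, $T=\theta$ ranges over $(0,1)$, and the corresponding interval is $[-1,1]$. Giving up normality leaves the upper boundary in place and moves the lower one to about $-0.443$.

## 6 NON-LINEAR OUTCOMES

We now keep $X=Z+U$ and take

$$Y=g(X)+m(U)+\epsilon,\qquad E(\epsilon\mid Z,U)=0, \tag{10}$$

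with $g$ and $m$ Lipschitz. Writing $M(x)=E(m(U)\mid x)$, the biases are $B_z=E\,m'(U)$ and $B_0=E\,M'(X)$.

**Theorem 5.** *In model (10), let $U$ have a log-concave density that is continuous on $\mathbb R$.*

*(a) For every $Z$, $|B_z-B_0|\le\|m'\|_\infty\log4$. The constant is sharp.*

*(b) If the density is symmetric and $m$ is monotone, then $|B_0|\le|B_z|$ for every $Z$.*

*(c) For standard normal $U$, suitable two-valued $Z$ and monotone $m$ bring $B_0/B_z$ arbitrarily close to $-1$.*

*(d) For the Gumbel density $p(u)=\exp(-u-e^{-u})$, suitable two-valued $Z$ and monotone $m$ make $B_0/B_z$ arbitrarily large and negative.*

**Proof.** The density is absolutely continuous, with $p'=-\varphi'p$ almost everywhere on its support, and $\int(1+|u|)|p'|<\infty$. Differentiating $M=((mp)*\mu)/(p*\mu)$ gives, almost everywhere on $\{f>0\}$,

$$M'(x)=E(m'(U)\mid x)-\operatorname{Cov}\big(m(U),\varphi'(U)\mid x\big).$$

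Write $m$ as an integral of step functions, as in Hoeffding's covariance identity, and average over $X$. This yields

$$B_z-B_0=\int m'(a)D(a)\,da,\qquad D(a)=E\operatorname{Cov}\big(1\{U>a\},\varphi'(U)\mid X\big). \tag{11}$$

The covariance inside $D$ is nonnegative, and the case $m(u)=u$ shows that $\int D=T\le\log4$. This justifies the interchange of integrals and proves the bound in (a). For sharpness, smooth the example of Section 3. Step 4 shows that $\liminf T_\sigma\ge T$.

For (b), take the center of symmetry to be 0. Let $U^*$ be a conditionally independent copy of $U$ given $X$. Since $E[1\{U>a\}\varphi'(U)]=p(a)$,

$$D(a)=p(a)-E\big[1\{U>a\}\,\varphi'(U^*)\big].$$

The variable $U^*$ has density $p$, and $\varphi'$ is nondecreasing. By the usual rearrangement argument, the integral of $\varphi'(U^*)$ over an event of probability $P(U>a)$ is smallest when that event is $\{U^*<-a\}$. There it equals $-p(-a)=-p(a)$. Thus $0\le D\le2p$. For nondecreasing $m$, (11) gives $0\le B_z-B_0\le2B_z$. For nonincreasing $m$, apply this to $-m$.

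For (c) and (d), let $Z=d>0$ with probability $\pi$, and $Z=0$ otherwise. Put $r(x)=P(Z=d\mid x)$. Then

$$D(a)=(1-\pi)\int_a^{a+d}r(x)\,[\varphi'(x)-\varphi'(x-d)]\,p(x)\,dx .$$

Take $m'$ to be the indicator of a short interval starting at $a$. As the interval shrinks, $B_0/B_z\to1-D(a)/p(a)$. It remains to evaluate $D(a)/p(a)$ as $d\to\infty$.

In the normal case, choose $\pi/(1-\pi)=e^{-d}$ and $a=d/2+2$. The bracket equals $d$, and for $x\ge a$ the odds $r/(1-r)$ are at least $e^d$. Hence

$$D(a)\sim d\,P(a<U<a+d)\sim d\,p(a)/a\sim2p(a),$$

which proves (c).

In the Gumbel case, choose $\pi=\frac12$ and $a=d-\log d$. The bracket equals $(e^d-1)e^{-x}$. For $x\ge a$, the odds $\exp\{d-(e^d-1)e^{-x}\}$ are at least 1, and $p(x)\sim e^{-x}$ uniformly. Hence

$$D(a)\ge\big(\tfrac18+o(1)\big)e^{d-2a}=\big(\tfrac18+o(1)\big)\,d\,p(a),$$

which proves (d). ∎

Part (b) also covers Pearl's original model, in which the treatment has a noise term of its own:

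$$X=Z+c_1U_0+\epsilon',\qquad Y=c_0X+c_2U_0+\epsilon''.$$

Let the four exogenous variables be independent, with $c_1\neq0$ and $E\epsilon''=0$. Suppose that $U_0$ and $\epsilon'$ have symmetric log-concave densities. Then $U=c_1U_0+\epsilon'$ has a continuous symmetric log-concave density, and (10) holds with $m(u)=c_2E(U_0\mid U=u)$.

Efron's theorem implies that each of two independent log-concave variables has a nondecreasing regression on their sum. The two regressions add up to the identity, so $m$ is monotone and Lipschitz. Thus $|B_z|\ge|B_0|$ in this model, whatever the distribution of the instrument.

## 7 AN ENTROPY INEQUALITY

The absorbed share also measures how fast the entropy of the treatment grows with the strength of the instrument. Let $h$ denote differential entropy.

**Corollary 6.** *If $U$ has a log-concave density and $Z$ is independent with finite variance then, for all $t\ge1$,*

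$$h(U+tZ)-h(U+Z)\le(\log4)\log t .$$

*The constant is sharp.*

Equivalently, multiplying a signal by $t$ in additive log-concave noise gains at most $(\log4)\log t$ in mutual information. For normal noise the constant can be taken to be 1, by the identity of Guo et al. (2005).

**Proof.** First let $p$ be smoothed as in Section 2. Let $f_\tau$, $\hat z_\tau$ and $T_\tau$ refer to the pair $(\tau Z,U)$, for $\tau\ge1$. Put

$$j_\tau(x)=\int z\,p(x-\tau z)\,\mu(dz)=f_\tau(x)\hat z_\tau(x)/\tau .$$

The map $\tau\mapsto f_\tau$ is continuously differentiable in $L^1$, with derivative $-j_\tau'$. The identity $f_\tau\hat z_\tau'/\tau=j_\tau'-j_\tau f_\tau'/f_\tau$ and Theorem 1 give

$$\int\frac{j_\tau f_\tau'}{f_\tau}=-\frac{T_\tau}\tau,\qquad\int\frac{|j_\tau f_\tau'|}{f_\tau}\le E|Z|\,\|p'\|_1+\log4 .$$

For $\delta>0$, let $\Psi_\delta(y)=(y+\delta)\log(y+\delta)-\delta\log\delta$. Integration by parts gives

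$$\frac d{d\tau}\int\Psi_\delta(f_\tau)=\int\frac{j_\tau f_\tau'}{f_\tau+\delta}.$$

Integrate over $[1,t]$ and let $\delta\downarrow0$, using monotone convergence on the left and dominated convergence on the right. We obtain

$$h(U+tZ)-h(U+Z)=\int_1^t\frac{T_\tau}\tau\,d\tau\le(\log4)\log t .$$

Both entropies converge as the normal smoothing is removed. Indeed, smoothing cannot lower entropy, and entropy is upper semicontinuous under weak convergence with converging second moments.

For sharpness, let $U$ be uniform on $[0,1]$, let $1<t\le2$, and put $Z=J/t$ with $J$ uniform on $\{1,\dots,k\}$. Then $h(U+tZ)=\log k$. The density of $U+Z$ is $2/k$ on $k-1$ intervals of length $1-1/t$, and $1/k$ on the rest of its support. The difference of entropies is therefore $(1-1/k)(1-1/t)\log4$. Divide by $\log t$, and let $k\to\infty$ and $t\downarrow1$. ∎

## 8 CONCLUSIONS

We have examined the argument that an unadjusted instrument lowers bias by absorbing part of the variation in treatment. For an additive treatment, a linear outcome and bias measured on average slopes, the argument fails without a shape assumption, since any ratio of biases can occur.

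Log-concavity of just one of the two summands changes this. A log-concave confounder guarantees that conditioning never reduces the absolute bias. A log-concave instrument guarantees that at least 72% of the absolute bias survives conditioning. The second guarantee restricts only the shape of an observed variable. For an imperfect instrument, and for a non-linear outcome under symmetry, we obtained sharp counterparts of the first.

These results concern population averages, and they do not bound the ratio of biases at a particular treatment level. Nor do they cover interactions between treatment and confounder in the outcome equation, which Pearl showed can make conditioning helpful at given values of $x$ and $z$. We have also not settled whether symmetry is needed in the linear model with a separate noise term, discussed at the end of Section 6.
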